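# Which Inputs Allow the Least Noisy Impulse Response Estimate to Be Found?

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the choice among least square impulse response estimates of lengths $0,\ldots,M$ when quality is measured by the parameter error. The system has at most $M$ taps, and the noise is white Gaussian with known variance. The price of selection is the smallest factor within which a data-driven choice can match the best true confidence bound on the error. We determine this price up to a universal constant for every full rank input and every norm, provided that the failure probability is at most $1/20$ and at most the reciprocal of the number of candidates. The result extends to any finite family of linear estimates. We then characterize the input spectral densities for which the $\ell^2$ price stays bounded over all lengths and all sufficiently high confidence levels. Two conditions are necessary and sufficient: a doubling property of the excitation level and a lower bound on local logarithmic averages of the spectrum. They hold for all Muckenhoupt $A_\infty$ spectra, including rational spectra with zeros, and they fail in the presence of a stopband. On a simple input with bounded price, every criterion that uses the output only through the residual errors loses a factor of order $M$ in squared error.**

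***Index Terms*—Colored input, least square estimate, order selection, parameter error.**

## I. Introduction

A short least square estimate of an impulse response omits part of the system, and a long one fits too much noise. Beheshti and Dahleh [1] propose to resolve this tradeoff by minimizing, over the length, an upper bound on the estimation error at a fixed confidence level. They call the result the *least noisy* estimate. Their primary interest is the parameter error, but their bounds are derived in the output space. The transfer to the parameter space, in [1, eqs. (24) and (48)], loses the condition number of the input. For a colored input, this loss can grow without limit as longer models are admitted.

We ask how much of the loss is unavoidable. The difficulty is that a colored input lets the omitted taps leak into the fitted ones. A longer estimate can therefore have a much larger bias than a shorter one. Existing oracle bounds avoid this effect by assuming a diagonal problem [7], by controlling the bias at all longer orders [4]–[6], or by accepting the noise of the full model in the remainder [9]. They do not say for which inputs the best order can be found.

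We answer the question in three steps. First, for any finite family of linear estimates and any norm, the price of selection at high confidence is determined by pairs of systems that are hard to distinguish. Second, for nested least square estimates that include the zero estimate, the leakage cancels from this expression. In the $\ell^2$ norm, what remains is one eigenvalue for each order. Third, we find the input spectral densities for which these eigenvalues stay away from zero at all lengths and confidence levels. This characterization is the main result.

The answer is not governed by the condition number. A well-conditioned input that passes through a filter with $p+1$ taps can acquire a condition number of order $M^{2p}$, yet its price is bounded independently of $M$ and of the filter coefficients. An input whose spectrum has a stopband has unbounded price for every method. Moreover, two spectra can have the same order of excitation at every length while only one of them has a bounded price.

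Sections II and III give the setting and define the price. Section IV treats general linear estimates, and Section V treats nested least square estimates. Section VI contains the spectral characterization. Section VII relates the results to existing approaches, and Section VIII concludes. The longer proofs are in the appendices.

## II. Preliminaries

As in [1], a causal linear time-invariant system is initially at rest and is driven by a known real input. Its first $N$ outputs are

$$y=A\theta+w,\qquad w\sim\mathcal N(0,\sigma^2I_N).\tag{1}$$

Here $\theta=[\theta_0,\ldots,\theta_{M-1}]^T\in\mathbb R^M$ is arbitrary, $\sigma$ is known, and $A$ is the $N\times M$ lower triangular Toeplitz matrix of the input. We assume that $G=A^TA$ is invertible.

Let $S_m$ be the space of vectors supported on the first $m$ taps. The orthogonal projection onto the remaining taps is $Q_m$. The leading $m\times m$ block of $G$ is $G_m$, and its smallest eigenvalue is $\nu_m$.

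Errors are measured in a norm $\|\cdot\|$ on $\mathbb R^M$. The parameter error of [1] is the square of the $\ell^2$ error. We identify a vector $h$ with the polynomial $h(z)=\sum_jh_jz^j$, so that its $H_\infty$ norm is $\|h\|_\infty=\max_{|z|=1}|h(z)|$.

Throughout, the confidence level is $1-\delta$, with

$$0<\delta\le 1/20,\qquad L=\log(1/\delta).$$

## III. Notations, Motivation, and Problem Formulation

### A. Competing Estimates

Consider $J$ linear estimates $\hat\theta_i=F_iy$, and let $B_i=I-F_iA$. We use the following quantities.

**Error:** $e_i=\|\hat\theta_i-\theta\|$.

**Bias:** $b_i(\theta)=\|B_i\theta\|$.

**Noise level:** $s_i$, the $(1-\delta)$-quantile of $\|F_iw\|$. It does not depend on $\theta$ and is available. Its normalized version is $\gamma_i=s_i/(\sigma\sqrt L)$.

**True confidence bound:** $\bar e_i(\theta)$, the $(1-\delta)$-quantile of $e_i$. It depends on $\theta$ and is unavailable.

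*Lemma 1:* For every $\alpha>0$,

$$\max(b_i,s_i)\le\bar e_i\le b_i+s_i,\qquad \gamma_i\ge\sup_{\|x\|_2\le1}\|F_ix\|,\tag{2}$$

$$\Pr\{\|F_iw\|>(1+\sqrt2\,\alpha)s_i\}\le\delta^{\alpha^2}.\tag{3}$$

*Proof:* In Appendix A. □

The main example is the family of least square estimates $\hat\theta_m\in S_m$, $0\le m\le M$, with $\hat\theta_0=0$.

### B. Leakage

Take the input $(1,-1,0,\ldots,0)$ with $N\ge M+1$, and define

$$\psi_k=[1,2,\ldots,k+1,0,\ldots,0]^T,\qquad 0\le k<M.\tag{4}$$

The vectors $A\psi_k=[1,\ldots,1,-(k+1),0,\ldots,0]^T$ are orthogonal. Least square fitting of order $m$ therefore keeps the first $m$ terms of the expansion $\theta=\sum_kc_k\psi_k$.

A single unit tap at position $m$ equals $(\psi_m-\psi_{m-1})/(m+1)$. Its squared $\ell^2$ bias is $1$ at order zero. At order $m$, it is $\|\psi_m\|_2^2/(m+1)^2\ge m/3$. A large difference between a short and a long estimate is thus no evidence against the short one.

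### C. Price of Selection

The *price* $\Pi$ is the infimum of the numbers $C\ge1$ for which some rule $\hat\imath$, possibly randomized, satisfies

$$\Pr{}_\theta\Big\{e_{\hat\imath}\le C\min_i\bar e_i(\theta)\Big\}\ge1-\delta\qquad\text{for all }\theta\in\mathbb R^M.\tag{5}$$

The right side of the event is the bound that one would obtain by choosing the estimate with knowledge of $\theta$. By scaling, $\Pi$ does not depend on $\sigma$.

## IV. Selection Among Linear Estimates

### A. Value of the Price

Let $\rho\in[1,\infty]$ be the smallest number not less than one such that, for all $i\ne k$ and all $\theta,\theta'$,

$$\|\theta-\theta'\|\le\rho\Big(\|B_i\theta\|+\|B_k\theta'\|+(\gamma_i+\gamma_k)\|A(\theta-\theta')\|_2\Big).\tag{6}$$

A large $\rho$ means that two distant systems produce nearly the same output, while each is estimated well by one of the candidates.

*Theorem 1:* For every norm and every family of $J$ linear estimates in (1),

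$$\frac\rho2\le\Pi\le35\,\alpha\rho,\qquad \alpha=\sqrt{\frac{\log(2J^2/\delta)}{\log(1/\delta)}}.\tag{7}$$

In particular, $\rho/2\le\Pi\le63\rho$ if $\delta\le\min(1/20,1/J)$. The lower bound also holds when (5) is required of an arbitrary estimator, which need not be one of the candidates.

*Proof:* In Appendix B. □

The proof does not use the Toeplitz structure or the rank of $A$.

### B. Selection Rule

To compare two candidates, we use a scalar reference whose bias is controlled by the *smaller* of their biases. The next lemma provides it.

*Lemma 2:* Suppose that $\rho<\infty$. Let $i\ne k$, and let $\ell$ be a linear functional with $|\ell(h)|\le\|h\|$. There is a vector $a\in\mathbb R^N$ such that, for all $\theta$,

$$|a^TA\theta-\ell(\theta)|\le\rho\min\{b_i(\theta),b_k(\theta)\},\qquad\|a\|_2\le\rho(\gamma_i+\gamma_k).\tag{8}$$

*Proof:* By (6), the map

$$(B_i\theta,\;B_k\theta',\;A(\theta-\theta'))\longmapsto\ell(\theta-\theta')$$

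is a well-defined linear functional on a subspace. It is dominated by the seminorm $\rho(\|x\|+\|x'\|+(\gamma_i+\gamma_k)\|x''\|_2)$. The Hahn–Banach theorem gives a dominated extension $\ell_1(x)+\ell_2(x')+a^Tx''$. Setting $\theta'=0$, and then $\theta=0$, shows that

$$\ell(h)-a^TAh=\ell_1(B_ih)=-\ell_2(B_kh)$$

for every $h$. Both bounds follow. □

The following steps attain the upper bound in (7).

- Generate $w'\sim\mathcal N(0,\sigma^2I_N)$ independently of $y$. Set $y^\pm=y\pm w'$ and $\theta_i^+=F_iy^+$.
- For each pair $i<k$, let $d_{ik}=d_{ki}=\|\theta_i^+-\theta_k^+\|$. Choose $\ell$ of dual norm at most one with $\ell(\theta_i^+-\theta_k^+)=d_{ik}$. Choose $a$ as in Lemma 2 and compute $T=a^Ty^-$. For definiteness, take the $\ell$ and $a$ of least Euclidean norm.
- Declare a winner for the pair only if $d_{ik}>8\alpha\rho(s_i+s_k)$. In that case, $k$ *beats* $i$ if $T$ is at least as close to $\ell(\theta_k^+)$ as to $\ell(\theta_i^+)$. Otherwise, $i$ beats $k$.
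- Let $\hat\imath$ minimize

$$\kappa_i=\max\Big(\{16\alpha\rho s_i\}\cup\{d_{ik}:k\text{ beats }i\}\Big).\tag{9}$$

- Return $F_{\hat\imath}y$, computed from the original data.

In this rule and in its error bound, $\rho$ can be replaced by any number not less than one for which vectors satisfying (8) are available.

## V. Nested Least Square Estimates

The matrices $B_m$ contain the leakage and can have very large norms. Nevertheless, they do not appear in the price.

*Theorem 2:* For the least square estimates of orders $0,\ldots,M$ and any norm,

$$\rho=\max\left\{1,\ \max_{1\le m\le M}\ \sup_{h\ne0}\frac{\|h\|}{\operatorname{dist}(h,S_m)+\gamma_m\|Ah\|_2}\right\}.\tag{10}$$

For the $\ell^2$ norm, $\rho\le\bar\rho\le\sqrt2\rho$, where

$$\bar\rho=\max\Big\{1,\ \max_{1\le m\le M}\lambda_{\min}(\gamma_m^2G+Q_m)^{-1/2}\Big\}.\tag{11}$$

*Proof:* Let $k<m$. Both $\theta-B_m\theta$ and $\theta'-B_k\theta'$ belong to $S_m$. Hence

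$$\operatorname{dist}(\theta-\theta',S_m)\le\|B_m\theta\|+\|B_k\theta'\|,$$

and (6) holds with the right side of (10).

Conversely, given $h$, let $p$ be a nearest point to it in $S_m$. Apply (6) to the orders $m$ and $0$, with $\theta=p$ and $\theta'=p-h$. Since $B_mp=0$, $B_0=I$, and $\gamma_0=0$, the bracket in (6) equals the denominator in (10).

For the last statement, use $\operatorname{dist}(h,S_m)=\|Q_mh\|_2$ and $\sqrt{a^2+b^2}\le a+b\le\sqrt{2(a^2+b^2)}$ for $a,b\ge0$. □

In the $\ell^2$ norm, the rule requires only linear algebra once the quantiles $s_m$ are known. Put $H_m=\gamma_m^2G+Q_m$. To compare orders $k<m$, we can take $T=\ell(\tilde\theta_m)$, where

$$\tilde\theta_m=\arg\min_h\big\{\gamma_m^2\|y^--Ah\|_2^2+\|Q_mh\|_2^2\big\}=\gamma_m^2H_m^{-1}A^Ty^-.\tag{12}$$

Indeed, $Q_m\preceq H_m$ and $\gamma_m^2G\preceq H_m$ imply

$$\|H_m^{-1}Q_m\theta\|_2\le\bar\rho\|Q_m\theta\|_2\le\bar\rho\min(b_k,b_m),\qquad\|\gamma_m^2AH_m^{-1}\|_{\rm op}\le\bar\rho\gamma_m.$$

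This is (8) with $\bar\rho$ in place of $\rho$. The reference (12) penalizes the late taps instead of deleting them. Its total variance does not matter, because each comparison uses only one of its components.

We will also need the size of $\gamma_m$. In the $\ell^2$ norm, $\|F_m\|_{\rm op}=\nu_m^{-1/2}$ and $E\|F_mw\|_2\le\sigma\sqrt{m/\nu_m}$. Lemma 1 and Gaussian concentration give

$$\nu_m^{-1/2}\le\gamma_m\le\big(\sqrt2+\sqrt{m/L}\big)\nu_m^{-1/2}.\tag{13}$$

## VI. Input Spectra With a Bounded Price

### A. Characterization

A *spectrum* is an even, nonnegative, integrable function $f$ on $[-\pi,\pi]$ with a positive integral. Define

$$\|h\|_f^2=\int|h(e^{\mathrm i\omega})|^2f(\omega)\frac{d\omega}{2\pi},\qquad\lambda_m=\min_{\deg h<m,\ \|h\|_2=1}\|h\|_f^2.$$

The positive, nonincreasing numbers $\lambda_m$ are the *excitation levels* of $f$. An input *matches $f$ at order $M$ with tolerance $K$* if, for some $c>0$,

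$$c\|h\|_f^2\le\|Ah\|_2^2\le Kc\|h\|_f^2\qquad\text{for all }h\in\mathbb R^M.\tag{14}$$

For example, almost every realization of a stationary ergodic input with spectrum $f$ satisfies (14), with $K=2$, once $N$ is large enough.

The Poisson integral is denoted by

$$P_z[g]=\int\frac{1-|z|^2}{|e^{\mathrm i\omega}-z|^2}\,g(\omega)\frac{d\omega}{2\pi}.$$

When $|z|=e^{-1/m}$, it averages $g$ around the frequency $\arg z$ at resolution $1/m$.

*Theorem 3:* Fix a spectrum $f$ and a tolerance $K$. For each $M$, take any input that satisfies (14), and let the candidates be the least square estimates of orders $0,\ldots,M$. The $\ell^2$ price is bounded uniformly over $M\ge1$ and $\delta\le1/(20M)$ **if and only if**

$$\sup_{m\ge1}\frac{\lambda_m}{\lambda_{2m}}<\infty\tag{A}$$

and

$$\inf_{m\ge1}\ \inf_{|z|=e^{-1/m}}P_z\Big[\log\Big(1+\frac f{\lambda_m}\Big)\Big]>0.\tag{B}$$

Under (A) and (B), the $H_\infty$ price is also bounded over the same range. Both bounds depend only on $K$ and on the constants in (A) and (B).

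*Proof:* In Appendix C. □

Condition (A) says that doubling the model length costs only a bounded factor in excitation. Condition (B) says that the input carries information at every frequency, at the resolution and the excitation level of an $m$-tap model. The logarithm arises from causality.

### B. Spectra That Satisfy the Conditions

The Muckenhoupt class $A_\infty$ can be described as follows [18]. There are constants $c_1,c_2>0$ such that, on every arc $I$, the function $f$ exceeds $c_1$ times its mean over $I$ on a subset of measure at least $c_2|I|$. This class contains all rational spectra, with or without zeros on the unit circle. It also contains the fractional spectra $|1-e^{\mathrm i\omega}|^{2d}$ for $d>-1/2$.

*Corollary 1:* Every $A_\infty$ spectrum satisfies (A) and (B). Moreover, let the input be $u=\phi*v$, where $\phi$ is any nonzero filter with $p+1$ taps, started at rest. Suppose that the Gram matrix of $v$ at order $M+p$ has condition number at most $K$. Then, for $\delta\le1/(20M)$, both the $\ell^2$ price and the $H_\infty$ price are at most $C(p,K)$.

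*Proof:* In Appendix D. □

### C. Spectra That Violate the Conditions

*Corollary 2:* Suppose that $f(\omega)\le C\exp(-|\omega-\omega_0|^{-a})$ near some $\omega_0$, where $a>0$. For inputs as in Theorem 3, the $\ell^2$ price is unbounded in $M$ at every fixed $\delta\le1/20$.

*Proof:* In Appendix D. □

This includes every spectrum with a stopband. For $a<1$, it also includes spectra that are positive almost everywhere and have an integrable logarithm.

Neither condition in Theorem 3 implies the other. For an ideal lowpass spectrum, $\lambda_m$ decays exponentially, while the passband has Poisson measure at least $c/m$. Thus (B) holds and (A) fails. The next example has the opposite behavior.

*Example:* Let $I_k=[1/(k+1),1/k]$, and let $J_k\subset I_k$ be an interval of length $e^{-k}|I_k|$. Define

$$f(\omega)=\omega^4+\sum_{k\ge1}\frac{\mathbf 1_{J_k}(|\omega|)}{k^4|J_k|}.\tag{15}$$

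Appendix D shows that $\lambda_m$ is of order $m^{-2}$ and that (B) fails. The spectrum $|1-e^{\mathrm i\omega}|^2$ has excitation levels of the same order, but its price is bounded.

## VII. Connection With Existing Order Selection Approaches

### A. Criteria Based on the Data Error

AIC [2], BIC [3], and the criterion of [1] use the output only through the data errors

$$x_m=\frac1N\|y-A\hat\theta_m\|_2^2.$$

No choice of penalty makes such a criterion optimal for the parameter error.

*Proposition 1:* Take the input of Section III-B, with $M\ge4$ even. Any rule that depends on $y$ only through $x_0,\ldots,x_M$ and satisfies (5) in the $\ell^2$ norm has $C\ge\sqrt M/26$.

*Proof:* In Appendix E. □

For the same input and $\delta\le1/(20M)$, Corollary 1 gives a price bounded by an absolute constant.

### B. Other Approaches

Methods based on unbiased risk estimates give oracle inequalities with leading constant one [9], [10]. When applied to the parameter error, they use $\hat\theta_M$ as the reference. Their remainders then involve $\sigma^2/\nu_M$, which can far exceed the error of a short estimate. The risk hull method [7] treats the case of a diagonal $G$.

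Lepski's method [4] and its versions for transfer functions [5] and ordered linear estimates [6] use longer estimates as references. Their guarantees are therefore affected by the leakage in Section III-B. The rule in [8] replaces ordering by a commutativity assumption. Lemma 2 needs neither property.

The closest work to Theorem 1 is that of Juditsky and Nemirovski [11]. They use pairwise convex tests to obtain nearly optimal adaptation over a finite union of convex compact sets. Our upper bound follows this pattern. Here the benchmark varies with $\theta$ over the whole space, and the result is an explicit formula with matching bounds.

Several other ingredients are borrowed. The tournament (9) is in the style of Birgé [12]. Comparison through norming functionals appears in [21], and the device $y\pm w'$ appears in [13]. The quantity $\rho$ is an analog of the between-class modulus of [14], and (10) has the form of the null space properties in [15]. Lemma 3 below adapts the harmonic measure approach to uncertainty principles in [16]. We are not aware of an earlier characterization of the kind given in Theorem 3.

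## VIII. Conclusion

At high confidence, the cost of finding the least noisy estimate can be computed from the input alone, up to a universal constant. For inputs that match a fixed spectral density, the $\ell^2$ cost is uniformly bounded exactly when (A) and (B) hold. Rational spectra satisfy these conditions regardless of their zeros, whereas spectra with a stopband do not. Attaining the optimal cost can require information that the data errors do not contain.

The analysis assumes Gaussian noise with known variance, and its constants have not been optimized. For fixed $\delta$ and growing $J$, the two sides of (7) differ by a factor of order $\sqrt{\log J}$. The lower bounds for nested estimates use the zero estimate as a candidate. For the $H_\infty$ norm, we have proved only the sufficiency of (A) and (B).

## Appendix A: Proof of Lemma 1

Let $Z$ be standard normal. The bound $\Pr\{Z>t\}\ge\frac t{1+t^2}\frac{e^{-t^2/2}}{\sqrt{2\pi}}$ gives, for $L\ge\log20$,

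$$\Pr\{|Z|\ge\sqrt L\}>\delta,\qquad\Pr\{Z\ge\sqrt L/2\}>\delta.\tag{16}$$

The triangle inequality gives $\bar e_i\le b_i+s_i$, and Anderson's inequality [22] gives $\bar e_i\ge s_i$. Since $w$ is symmetric and

$$\|F_iw-B_i\theta\|+\|F_iw+B_i\theta\|\ge2b_i,$$

we have $\Pr\{e_i\ge b_i\}\ge1/2$. Hence $\bar e_i\ge b_i$.

Let $\sigma_i=\sigma\sup_{\|x\|_2\le1}\|F_ix\|$. Some functional of dual norm one maps $F_iw$ to a normal variable with variance $\sigma_i^2$. By (16), $s_i\ge\sigma_i\sqrt L$, which completes (2).

The median of $\|F_iw\|$ is at most $s_i$. Gaussian concentration [22] gives $\Pr\{\|F_iw\|>s_i+t\sigma_i\}\le e^{-t^2/2}$. Taking $t=\alpha\sqrt{2L}$ proves (3).

## Appendix B: Proof of Theorem 1

### A. Lower Bound

There is nothing to prove if $\rho=1$. Let $1<t<\rho$, and choose $i,k,\theta,\theta'$ that violate (6) with $t$ in place of $\rho$. Then $s=s_i+s_k>0$. Otherwise $F_i=F_k=0$, and the inequality would hold with constant one.

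Scale $\theta$ and $\theta'$ together so that $\|\theta-\theta'\|=ts$. The bracket in (6) is then less than $s$. By (2),

$$\|A(\theta-\theta')\|_2<\sigma\sqrt L,\qquad\bar e_i(\theta)+\bar e_k(\theta')<2s.$$

Suppose that an estimator satisfies (5) with $C\le t/2$. The balls of radii $C\bar e_i(\theta)$ and $C\bar e_k(\theta')$ around $\theta$ and $\theta'$ are disjoint. The estimator therefore gives a test between the two systems with both error probabilities at most $\delta$.

By the Neyman–Pearson lemma, the average of these error probabilities is at least $\Pr\{Z\ge\sqrt L/2\}$. This contradicts (16). Letting $t\uparrow\rho$ gives the lower bound.

### B. Upper Bound

Assume that $\rho<\infty$. The vectors $w^\pm=w\pm w'$ are independent, each with covariance $2\sigma^2I_N$. Every $\ell$ and $a$ in the rule is a function of $y^+$ and is thus independent of $w^-$.

Consider the inequalities

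$$\|F_iw'\|\le4\alpha s_i,\qquad\|F_iw^+\|\le4\alpha s_i,\qquad|a^Tw^-|\le2\alpha\rho(s_i+s_k).\tag{17}$$

By (3), (8), and $\Pr\{|Z|>t\}\le e^{-t^2/2}$, each fails with probability at most $\delta^{\alpha^2}=\delta/(2J^2)$. There are $2J+J(J-1)/2\le2J^2$ of them. Hence all hold with probability at least $1-\delta$, and we work on this event.

If $k$ beats $i$, then

$$\frac{d_{ik}}2\le|T-\ell(\theta_i^+)|\le\rho b_i+2\alpha\rho(s_i+s_k)+b_i+4\alpha s_i.$$

The second term on the right is less than $d_{ik}/4$. Thus $d_{ik}\le8\rho b_i+16\alpha s_i$, and

$$\kappa_i\le8\rho b_i+16\alpha\rho s_i\qquad\text{for every }i.\tag{18}$$

Every pair satisfies $d_{ik}\le\max(\kappa_i,\kappa_k)$. If the pair has a winner, this follows from (9) for the loser. If it has none, then $d_{ik}\le16\alpha\rho\max(s_i,s_k)$.

Consequently, $\|\theta_{\hat\imath}^+-\theta_i^+\|\le\kappa_i$ for every $i$. Also, $\|F_{\hat\imath}w'\|\le\kappa_{\hat\imath}/4\le\kappa_i/4$. Using (18) and (2), we obtain

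$$e_{\hat\imath}\le\tfrac54\kappa_i+b_i+4\alpha s_i\le11\rho b_i+24\alpha\rho s_i\le35\alpha\rho\,\bar e_i.$$

If $\delta\le1/J$, then $\alpha^2\le3+\log2/\log20<1.8^2$. This gives the constant $63$.

## Appendix C: Proof of Theorem 3

### A. Reduction to an Inequality for Causal Sequences

For $\mu>0$ and $R\ge1$, let $\mathcal I(m,\mu,R)$ denote the statement

$$\|h\|_2^2\le R\big(\mu^{-1}\|h\|_f^2+\|Q_mh\|_2^2\big)\quad\text{for all real polynomials }h.\tag{19}$$

Since $f$ is even, all three quadratic forms have real symmetric matrices. Hence (19) extends to complex polynomials. It then extends to bounded analytic functions on the disk, because their Fejér means converge boundedly almost everywhere.

By (13) and (14), for $h\in\mathbb R^M$ and $1\le m\le M$,

$$\frac{\|h\|_f^2}{K\lambda_m}\le\gamma_m^2\|Ah\|_2^2\le K\big(\sqrt2+\sqrt{m/L}\big)^2\frac{\|h\|_f^2}{\lambda_m}.\tag{20}$$

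Theorems 1 and 2 now show that the $\ell^2$ price is uniformly bounded if and only if $\mathcal I(m,\lambda_m,R)$ holds for all $m$ with a single $R$. For necessity, given $m$ and $h$, take $M>\max(m,\deg h)$ and take $\delta\le1/(20M)$ so small that $L\ge m$.

We use the following standard fact [17]. If $W\ge0$ and both $W$ and $\log W$ are integrable, there is an outer function $D\in H^2$ with $|D|^2=W$ almost everywhere on the circle and

$$|D(z)|^2=\exp P_z[\log W].$$

We also use the periodized form of the Poisson integral. For $z=e^{\mathrm i\omega+(\mathrm ix-t)/m}$ with $t>0$,

$$P_z[g]=\frac1\pi\int_{\mathbb R}\frac{t\,g(\omega+s/m)}{(x-s)^2+t^2}\,ds.\tag{21}$$

### B. Sufficiency of (A) and (B)

*Lemma 3:* Let $0<\beta\le1$ and $n\ge4m/\beta$. Suppose that $P_z[\log(1+f/\mu)]\ge\beta$ on $|z|=e^{-1/n}$. Then every polynomial $h$ satisfies

$$\frac\beta2\|h\|_2^2\le\mu^{-1}\|h\|_f^2+2\|Q_mh\|_2^2,\tag{22}$$

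$$\frac\beta8\|h\|_\infty\le\sqrt{3n/\mu}\,\|h\|_f+4\operatorname{dist}_\infty(h,S_m).\tag{23}$$

*Proof:* Let $D$ be outer with $|D|^2=1+f/\mu$. Then $|D|^2\ge e^\beta$ on $|z|=e^{-1/n}$. The circular means of $|hD|^2$ increase with the radius, so

$$\|h\|_2^2+\mu^{-1}\|h\|_f^2\ge e^\beta\sum_j|h_j|^2e^{-2j/n}\ge e^{\beta/2}\big(\|h\|_2^2-\|Q_mh\|_2^2\big).$$

This gives (22).

For (23), let $p\in S_m$ be nearest to $h$, at distance $d$. Let $|p|$ attain its maximum at $\zeta$ on the circle, and put $z=e^{-1/n}\zeta$. Bernstein's inequality gives $|p(z)|\ge(1-m/n)\|p\|_\infty$. Therefore,

$$|h(z)|\ge(1-\beta/4)\|h\|_\infty-2d.$$

The Poisson kernel at $z$ is at most $3n$. By subharmonicity,

$$e^\beta|h(z)|^2\le P_z[|hD|^2]\le\|h\|_\infty^2+3n\mu^{-1}\|h\|_f^2.$$

Take square roots, and use $e^{\beta/2}(1-\beta/4)\ge1+\beta/8$ and $e^{\beta/2}\le2$. □

Suppose that (A) holds with constant $C_0$ and that the infimum in (B) is at least $\beta\in(0,1]$. Choose an integer $j$ with $2^j\ge4/\beta$. Apply (22) with $n=2^jm$ and $\mu=\lambda_n\ge C_0^{-j}\lambda_m$. This proves $\mathcal I(m,\lambda_m,R)$ with $R$ independent of $m$.

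The next lemma is needed both for the $H_\infty$ statement and for the necessity of (A). Write

$$k_{\omega,l}(z)=l^{-1/2}\sum_{j<l}(e^{-\mathrm i\omega}z)^j.$$

*Lemma 4:* For positive integers $n$ and $l$, there is a complex polynomial $q$ with no zeros in the open disk such that

$$\deg q\le n+l-2,\qquad\|q\|_\infty=1,\qquad\|q\|_f^2\le\lambda_n/l.$$

*Proof:* Let $p$ attain the minimum that defines $\lambda_n$. The averages over $\omega$ of $\|pk_{\omega,l}\|_f^2$ and of $\lambda_n|p(e^{\mathrm i\omega})|^2$ both equal $\lambda_n$. Hence, for some $\omega$,

$$\|pk_{\omega,l}\|_f^2\le\lambda_n|p(e^{\mathrm i\omega})|^2\le(\lambda_n/l)\|pk_{\omega,l}\|_\infty^2.$$

Normalize $pk_{\omega,l}$. Then replace each factor $z-a$ with $|a|<1$ by $1-\bar az$, which preserves the modulus on the circle. □

Apply Lemma 4 with $n=l=\lceil m/2\rceil$. Under (A), it gives $\deg q<m$ and $\|q\|_f^2\le2C_0\lambda_m/m$. Either the real or the imaginary parts of the coefficients form a vector $p\in S_m$ with $\|p\|_\infty\ge1/2$ and $\|p\|_f\le\|q\|_f$.

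Since $F_mAp=p$, (2) gives $\gamma_m\ge\|p\|_\infty/\|Ap\|_2$ for the $H_\infty$ norm. By (14),

$$\gamma_m^2\|Ah\|_2^2\ge\frac{m\|h\|_f^2}{8KC_0\lambda_m}.$$

Together with (23), for $n=2^jm$ and $\mu=\lambda_n$, this bounds (10) in the $H_\infty$ norm. Theorem 1 then bounds the price.

### C. Necessity of (B)

Assume $\mathcal I(m,\lambda_m,R)$ and fix $\omega$. Let $t=\frac12\log(16R)>1$ and $\xi=e^{\mathrm i\omega-t/m}$. Define

$$k(z)=\frac{\sqrt{1-|\xi|^2}}{1-\bar\xi z},\qquad h=Ok,$$

where $O$ is outer with $|O|^2=(1+8Rf/\lambda_m)^{-1}$. Put $a=|O(\xi)|^2$.

We have $\|k\|_2=1$, $\|h\|_2\le1$, and $\langle h,k\rangle=O(\xi)$. It follows that $\|h\|_2^2\ge a$ and $\|h-O(\xi)k\|_2^2\le1-a$. Moreover,

$$\|Q_mk\|_2^2=|\xi|^{2m}=\frac1{16R},\qquad\frac{\|h\|_f^2}{\lambda_m}\le\frac1{8R}.$$

Substitution in (19) gives $a\le\frac14+2R(1-a)$. Hence $1-a\ge1/(4R)$, and

$$8R\,P_\xi[\log(1+f/\lambda_m)]\ge P_\xi[\log(1+8Rf/\lambda_m)]=-\log a\ge\frac1{4R}.$$

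For $g\ge0$, the expression (21) divided by $t$ is nonincreasing in $t$. The Poisson integral in (B) at $z=e^{\mathrm i\omega-1/m}$ is therefore at least $1/(32R^2t)$. This bound is independent of $m$ and $\omega$.

### D. Necessity of (A)

The idea is to turn a poorly excited response of length $5m/4$ into one that has almost all of its energy in the first $m$ taps. This is possible because the delay of a minimum-phase polynomial is at most half of its degree.

*Lemma 5:* If $\mathcal I(m,\mu_m,R)$ holds for all $m$ with a fixed $R$, then

$$\liminf_{m\to\infty}\frac{\lambda_{\lfloor5m/4\rfloor}}{\mu_m}>0.$$

*Proof:* Suppose that $\eta=\lambda_{\lfloor5m/4\rfloor}/\mu_m\to0$ along a subsequence. All objects below depend on $m$, and we pass to further subsequences as needed.

*Step 1: Construction.* Take $q$ from Lemma 4 with $n=\lfloor5m/4\rfloor$ and $l=\lfloor m/8\rfloor$. Then $\deg q\le11m/8$. Choose $\omega$ with $|q(e^{\mathrm i\omega})|=1$. Let $O$ be outer with

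$$|O|=\min(1,\eta^{-1/4}|q|),$$

and put $h=Ok_{\omega,l}$. Then $\|h\|_2\le1$. Since $|k_{\omega,l}|^2\le l$,

$$\mu_m^{-1}\|h\|_f^2\le\mu_m^{-1}\eta^{-1/2}\,l\,\|q\|_f^2\le\eta^{1/2}\to0.\tag{24}$$

*Step 2: The attenuation vanishes near $\omega$.* The entire functions $E(\zeta)=q(e^{\mathrm i\omega+\mathrm i\zeta/m})$ satisfy $|E(0)|=1$ and $|E(\zeta)|\le e^{2|\operatorname{Im}\zeta|}$. By Montel's theorem, we may assume that they converge locally uniformly to a function that is not identically zero.

Take any disk whose boundary avoids the zeros of the limit. By Hurwitz's theorem, $E$ is there the product of a monic polynomial of bounded degree, with zeros in the disk, and a function bounded above and away from zero. Consequently, $\log|E|$ is bounded in $L^2$ on each bounded real interval. It follows that

$$g(s)=-\log|O(e^{\mathrm i\omega+\mathrm is/m})|=\Big(-\log|E(s)|-\tfrac14\log(1/\eta)\Big)_+$$

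tends to zero in $L^1$ on each bounded interval.

*Step 3: The remaining effect is a delay.* By (21),

$$U(x,t):=-\log|O(e^{\mathrm i\omega+(\mathrm ix-t)/m})|=\frac1\pi\int_{\mathbb R}\frac{t\,g(s)}{(x-s)^2+t^2}\,ds.$$

For $|a|\ge1$, $|\zeta|=1$, and $0<r<1$,

$$|r\zeta-a|^2-r|\zeta-a|^2=(1-r)(|a|^2-r)\ge0.$$

Multiplying over the zeros of $q$ gives $|q(r\zeta)|\ge r^{(\deg q)/2}|q(\zeta)|$, a weak form of Rivlin's inequality [20]. Both $O$ and $q$ are outer, and $|O|\ge|q|$ on the circle once $\eta\le1$. Hence

$$0\le U(0,1)\le-\log|q(e^{\mathrm i\omega-1/m})|\le11/16.$$

We may assume that $U(0,1)\to\tau\in[0,11/16]$.

Fix $t>0$ and a bounded range of $x$. The ratio of the kernel of $U(x,t)$ to that of $U(0,1)$ is bounded, and it tends uniformly to $t$ as $|s|\to\infty$. By Step 2, bounded ranges of $s$ contribute nothing in the limit. Therefore,

$$U(x,t)\to\tau t\quad\text{uniformly for bounded }x.\tag{25}$$

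*Step 4: Location of the energy.* By Parseval's identity,

$$\sum_j|h_j|^2e^{-2tj/m}=\int_{-\pi m}^{\pi m}e^{-2U(x,t)}\,\big|k_{\omega,l}(e^{\mathrm i\omega+(\mathrm ix-t)/m})\big|^2\frac{dx}{2\pi m}.$$

For large $m$, the squared modulus in the integrand is at most $Cm/x^2$. Since $U\ge0$, the range $|x|>X$ contributes $O(1/X)$. Together with (25), this gives

$$\sum_j|h_j|^2e^{-2tj/m}\longrightarrow e^{-2\tau t}\cdot8\int_0^{1/8}e^{-2ts}\,ds\qquad(t>0).$$

The right side is the Laplace transform, at $2t$, of the uniform distribution on $[\tau,\tau+1/8]\subset[0,13/16]$. The extended continuity theorem [19, Sec. XIII.1] states that convergence of the Laplace transforms of measures on $[0,\infty)$ implies convergence of their distribution functions at continuity points. Thus $\sum_{j\le15m/16}|h_j|^2\to1$.

Since $\|h\|_2\le1$, we obtain $\|h\|_2\to1$ and $\|Q_mh\|_2\to0$. With (24), this contradicts (19). □

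Take $\mu_m=\lambda_m$. Lemma 5 gives $\lambda_{\lfloor5m/4\rfloor}\ge c\lambda_m$ for all large $m$. Four iterations and monotonicity give $\lambda_{2m}\ge c^4\lambda_m$ for large $m$. All the $\lambda_m$ are positive, so (A) follows. This completes the proof of Theorem 3.

## Appendix D: Proofs for Particular Spectra

### A. Corollary 1

Let $f\in A_\infty$, and let $a_m$ be the smallest mean of $f$ over an arc of length $1/m$. The measure $f\,d\omega$ is doubling, with a constant $C_d$ that depends only on $c_1$ and $c_2$ [18]. Hence $a_m\le C_da_{2m}$.

Let $\omega_0$ be the center of a minimizing arc, and choose an integer $j$ with $4^j>C_d$. Normalize the $j$th power of $k_{\omega_0,\lceil m/j\rceil}$ in $\ell^2$. The resulting polynomial $h$ has degree less than $m$ and satisfies

$$|h(e^{\mathrm i\omega})|^2\le C_j\,m(1+m|\omega-\omega_0|)^{-2j}.\tag{26}$$

Summing over the dyadic dilates of the arc gives $\lambda_m\le Ca_m$.

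For $|z|=e^{-1/m}$, the Poisson kernel is at least $cm$ on the arc of length $1/m$ centered at $\arg z$. On a fraction $c_2$ of this arc, $f\ge c_1a_m$. Thus $P_z[\log(1+f/a_m)]\ge\beta$ for some $\beta\in(0,1]$ independent of $m$ and $z$.

Apply (22) to $h\in S_m$, with $n$ the least power-of-two multiple of $m$ exceeding $4m/\beta$ and with $\mu=a_n$. This gives $\lambda_m\ge\beta a_n/2\ge ca_m$. Hence $\lambda_m$ and $a_m$ are comparable, and both (A) and (B) follow.

For the filtered input, $A_uh=A_v(\phi*h)$, where $A_v$ has $M+p$ columns. Thus (14) holds with $f=|\phi|^2$. On any arc, each linear factor of $\phi$ is at least $c_p$ times its maximum modulus, outside a subset of relative measure $1/(2p)$. Therefore, $|\phi|^2$ is in $A_\infty$ with constants that depend only on $p$. The sufficiency proof in Appendix C uses (14) only at the given $M$, so it gives the stated bound.

### B. Corollary 2

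Suppose that the price is bounded in $M$ at a fixed $\delta$. The lower bound of Theorem 1, together with (10) and (20), gives $\mathcal I(m,\lambda_m/m,R)$ for all $m$. By Lemma 5, $\lambda_{\lfloor5m/4\rfloor}\ge c\lambda_m/m$ for large $m$. Iteration gives $\lambda_m\ge\exp(-C\log^2m)$ for $m\ge2$.

Now take $h(z)=((1+e^{-\mathrm i\omega_0}z)/2)^{m-1}$. It satisfies $\|h\|_\infty=1$ and $\|h\|_2^2\ge1/m$. Splitting the integral at $|\omega-\omega_0|=m^{-1/4}$ gives

$$\lambda_m\le Cm\big(e^{-m^{a/4}}+e^{-c\sqrt m}\big),$$

which is a contradiction.

### C. The Spectrum (15)

We have $\int_{-t}^tf\le Ct^3$. The polynomial in (26), with $j=2$ and $\omega_0=0$, gives $\lambda_m\le Cm^{-2}$.

For the reverse bound, let $\deg h<m$ and split $\|h\|_2^2$ into three frequency ranges. The range $|\omega|\le1/(4m)$ contributes at most $\|h\|_2^2/(4\pi)$. The range $|\omega|\ge1/(4\sqrt m)$ contributes at most $256m^2\|h\|_f^2$.

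Every $I_k$ that meets the remaining range has $k\le4m$ and $|I_k|\le1/(8m)$. Comparing the values of $h$ on $I_k$ with those on $J_k$ gives

$$\int_{I_k}|h|^2\le\frac{2|I_k|}{|J_k|}\int_{J_k}|h|^2+2|I_k|^2\int_{I_k}|h'|^2\le32m^2\int_{J_k}|h|^2f+\frac1{32m^2}\int_{I_k}|h'|^2.$$

The same holds on $-I_k$. Summing, and using $\|h'\|_2\le m\|h\|_2$, gives $\|h\|_2^2\le Cm^2\|h\|_f^2$. Thus $\lambda_m\ge cm^{-2}$, and (A) holds.

At $z=e^{-1/m}$, the Poisson kernel is at most $C/(m\omega^2)$. Also, $f\le3e^k$ on $J_k$, and $\int_{J_k}\omega^{-2}d\omega\le2e^{-k}$. Therefore,

$$P_z[\log(1+f/\lambda_m)]\le\frac Cm\int_{\mathbb R}\frac{\log(1+Cm^2\omega^4)}{\omega^2}d\omega+\frac Cm\sum_ke^{-k}(k+\log m)=O(m^{-1/2}).$$

Hence (B) fails.

## Appendix E: Proof of Proposition 1

Take $\sigma=1$ and $M=2n$. In the basis (4), $\hat\theta_m=\sum_{k<m}\hat c_k\psi_k$, where the $\hat c_k$ are independent and normal with means $c_k$ and variances $1/((k+1)(k+2))$. The joint distribution of the data errors depends on $\theta$ only through the numbers $|c_k|$.

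Let $\theta_j=(-1)^j\sqrt L$ for $0\le j<M$. With the convention $\theta_M=0$,

$$c_k=\frac{\theta_k}{k+1}-\frac{\theta_{k+1}}{k+2},\qquad|c_k|\ge\frac{\sqrt L}M.$$

Set $\theta'=\sum_k|c_k|\psi_k$. The selected order $\hat m$ has the same distribution under $\theta$ and $\theta'$. Suppose that (5) holds with $C<\sqrt M/26$.

We have $\theta'_j\ge\sqrt L(j+1)(M-j)/M$, so $\|Q_n\theta'\|_2^2\ge Ln^3/12$. On the other hand, $\operatorname{tr}G^{-1}=M(M+2)/6$, and Gaussian concentration gives $\bar e_M(\theta')=s_M\le2M\sqrt L$. Under $\theta'$, every order below $n$ therefore violates the event in (5). Hence $\Pr\{\hat m<n\}\le\delta$ under both systems.

The second smallest eigenvalue of $G_n$ is $4\sin^2(\pi/(n+1))\le4\pi^2/n^2$. Thus there is a unit vector $v\in S_n$, orthogonal to $\psi_{n-1}$, with $v^TG_n^{-1}v\ge n^2/(4\pi^2)$. This vector is orthogonal to all $\psi_k$ with $k\ge n-1$. Consequently, $v^T(\hat\theta_m-\theta)$ is the same centered normal variable for every $m\ge n$, and its variance is $v^TG_n^{-1}v$.

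By (16), its modulus is at least $n\sqrt L/(4\pi)$ with probability greater than $2\delta$. Under $\theta$, with probability greater than $\delta$, we therefore have

$$e_{\hat m}\ge\frac{n\sqrt L}{4\pi}=\frac{\sqrt M}{8\pi}\,\bar e_0(\theta),$$

since $\bar e_0(\theta)=\sqrt{LM}$. As $8\pi<26$, this contradicts (5).

## References

[1] S. Beheshti and M. A. Dahleh, "Noisy data and impulse response estimation," *IEEE Trans. Signal Process.*, vol. 58, no. 2, 2010.

[2] H. Akaike, "A new look at the statistical model identification," *IEEE Trans. Autom. Control*, vol. 19, 1974.

[3] G. Schwarz, "Estimating the dimension of a model," *Ann. Statist.*, vol. 6, 1978.

[4] O. V. Lepskii, "On a problem of adaptive estimation in Gaussian white noise," *Theory Probab. Appl.*, vol. 35, 1990.

[5] A. Goldenshluger, "Nonparametric estimation of transfer functions: Rates of convergence and adaptation," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

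[6] V. Spokoiny and N. Willrich, "Bootstrap tuning in Gaussian ordered model selection," *Ann. Statist.*, vol. 47, 2019.

[7] L. Cavalier and Yu. Golubev, "Risk hull method and regularization by projections of ill-posed inverse problems," *Ann. Statist.*, vol. 34, 2006.

[8] A. Goldenshluger and O. Lepski, "General selection rule from a family of linear estimators," *Theory Probab. Appl.*, vol. 57, 2013.

[9] A. S. Dalalyan and J. Salmon, "Sharp oracle inequalities for aggregation of affine estimators," *Ann. Statist.*, vol. 40, 2012.

[10] P. C. Bellec and C.-H. Zhang, "Second-order Stein: SURE for SURE and other applications in high-dimensional inference," *Ann. Statist.*, vol. 49, 2021.

[11] A. Juditsky and A. Nemirovski, "Aggregating estimates by convex optimization," *Math. Statist. Learn.*, vol. 5, 2022.

[12] L. Birgé, "Model selection via testing: An alternative to (penalized) maximum likelihood estimators," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 42, 2006.

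[13] J. Robins and A. van der Vaart, "Adaptive nonparametric confidence sets," *Ann. Statist.*, vol. 34, pp. 229–253, 2006.

[14] T. T. Cai and M. G. Low, "On adaptive estimation of linear functionals," *Ann. Statist.*, vol. 33, 2005.

[15] A. Cohen, W. Dahmen, and R. DeVore, "Compressed sensing and best $k$-term approximation," *J. Amer. Math. Soc.*, vol. 22, 2009.

[16] V. Havin and B. Jöricke, *The Uncertainty Principle in Harmonic Analysis*. Berlin: Springer, 1994.

[17] J. B. Garnett, *Bounded Analytic Functions*. New York: Academic, 1981.

[18] L. Grafakos, *Classical Fourier Analysis*, 3rd ed. New York: Springer, 2014, Sec. 7.3.

[19] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. New York: Wiley, 1971.

[20] T. J. Rivlin, "On the maximum modulus of polynomials," *Amer. Math. Monthly*, vol. 67, 1960.

[21] A. Goldenshluger, "A universal procedure for aggregating estimators," *Ann. Statist.*, vol. 37, 2009.

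[22] V. I. Bogachev, *Gaussian Measures*. Providence, RI: Amer. Math. Soc., 1998.
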